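# Estimating the Entropy of Sources with Hidden State in Small Memory and in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy estimators for random number generators are usually analysed for stateless sources. We allow any time-homogeneous binary hidden Markov source $P$ with at most $N$ states, with no mixing assumption. The task is to estimate the entropy $\frac1n\log\frac1{P(x)}$ of the observed $n$-bit string $x$ from below, within a fixed relative error $\delta$ and an additive error that vanishes as $N\to\infty$.

With $N^{o(1)}$ bits of memory, $N^{1/\delta}$ source bits suffice and $N^{1/\delta-o(1)}$ are necessary. This lower bound is unconditional. In polynomial time, $N^{1/(2\delta)+5/2}$ bits suffice, by a deterministic algorithm that never overestimates. Under the noisy XOR assumption, $N^{1/(2\delta)-o(1)}$ are necessary.

We apply these results to (a) testable random number generators with hidden state and (b) compression. When $n$ is a large power of $N$, we asymptotically halve the relative redundancy in the Lempel–Ziv guarantee.

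**Keywords:** Entropy Estimators, Hidden Markov Sources, Time–Space Trade-offs, Universal Compression

## 1 Introduction

### 1.1 Sources with Hidden State

A testable random number generator [BL05] monitors the entropy of its raw bits before hashing them. Skórski [Sko] studies this task for *stateless* sources, whose samples are independent and identically distributed. He compares two collision entropy estimators on an alphabet $\mathcal X$. One needs about $|\mathcal X|$ samples and very little memory. The other, from [AOST15], needs about $|\mathcal X|^{1/2}$ samples and more memory.

A faulty or attacked device need not remain stateless. It may lock onto a signal, replay old outputs, or mix in pseudorandom bits. Some restriction is necessary, since otherwise the device could play back any fixed string. We assume only that it has at most $N$ internal states and a fixed transition rule, and that $N$ is known.

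### 1.2 Estimating Entropy with Hidden State

If a source $P$ emits $x\in\{0,1\}^n$, the entropy per bit of this output is
$$h_P(x)=\frac1n\log\frac1{P(x)}.$$
For a stationary ergodic source, this converges to the Shannon entropy rate. It also makes sense without mixing, for instance when the source decides at random whether to fail. A lower bound on it is what hashing needs (Section 4.1).

> **Problem.** Approximate $h_P(x)$ from below for an unknown $N$-state source $P$, reading as few bits as possible under a limit on memory or time.

**Known techniques.** Maximum likelihood needs only $N^{2+o(1)}$ bits for any fixed accuracy, but it stores them all and searches over all sources. Lempel–Ziv parsing is fast. Each of its phrases carries about $\log n$ bits, of which the hidden state can explain at most $\log N$. Its relative error is therefore at most about $\log N/\log n$.

**Algorithm 1: Paired-Phrase Entropy Estimator**

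*Input:* the state bound $N$ and a string $x\in\{0,1\}^n$.

1. Set $\lambda=\lceil\log n\rceil$, $\mu=N\lambda^8$ and $k=\mu^2\lambda^4$.
2. Parse $x=w_1\cdots w_zw'$. Each $w_i$ is the shortest nonempty prefix of the unread part that appears fewer than $k$ times among $w_1,\dots,w_{i-1}$. Stop when there is none.
3. Let $\mathcal D=\{w_1,\dots,w_z\}$, $d=|\mathcal D|$ and $T=\lfloor z/2\rfloor$.
4. Let $\mathcal C$ be the set of entrywise nonnegative $\mathcal D\times\mathcal D$ matrices $W$ whose entries sum to at most $\lambda^4d^2$, and which can be written as $W(v,w)=\langle a_v,b_w\rangle$ with $\|a_v\|_2^2,\|b_w\|_2^2\le\mu$.
5. Compute $\widetilde V\in[V,V+1]$, where
$$V=\min_{W\in\mathcal C}\ \sum_{t=1}^T\log\frac{d^2}{1+W(w_{2t-1},w_{2t})}.$$
6. Return $\widehat H=(\widetilde V-T\log N)/n-\lambda^{-1/2}$.

**How the algorithm works.** It pays for the hidden state once per *pair* of phrases. There are too many possible pairs to estimate their probabilities by counting. However, consecutive phrases interact only through the state between them, so the matrix of pair probabilities has rank at most $N$. The convex set $\mathcal C$ contains the relevant part of every such matrix, and it is still too small to overfit.

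### 1.3 Our Contribution

We determine the sample exponent for estimators with small memory. For polynomial time we determine it up to an additive constant, with a conditional lower bound. There are two new ingredients:

(a) Algorithm 1, together with an analysis that holds for every individual string.

(b) A source with overlapping parity checks, in which earlier check bits serve as inputs to later ones. It uses almost all of its state for pending checks and gives the sharp constants in the lower bounds.

A $(\delta,\epsilon)$-estimator satisfies $(1-\delta)h_P(X)-o(1)\le\widehat H\le h_P(X)$ with probability at least $1-\epsilon$ on every $N$-state source (Definition 2). Throughout, $\delta\in(0,1)$ is fixed and $N\to\infty$.

**Theorem 1 (Small Memory).**

(a) *There is a $(\delta,1/N)$-estimator that reads $\lceil N^{1/\delta}\rceil$ bits and uses $\operatorname{polylog}N$ bits of memory and public coins.*

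(b) *Let $0<\sigma<2$. Every $(\delta,1/4)$-estimator with memory at most $N^\sigma$ reads*
$$n\ \ge\ N^{\left(1-\sqrt{\sigma/2}\right)^2/\delta\,-\,\sigma\,-\,o(1)}$$
*bits. In particular, memory $N^{o(1)}$ forces $n\ge N^{1/\delta-o(1)}$.*

**Theorem 2 (Polynomial Time).**

(a) *For $n=\lceil N^{1/(2\delta)+5/2}\rceil$, Algorithm 1 is a deterministic polynomial-time $(\delta,1/N)$-estimator. For large $N$, the inequality $\widehat H\le h_P(x)$ holds for every string $x$ and every $N$-state source $P$.*

(b) *Under the noisy XOR assumption (Assumption 1), every $(\delta,1/4)$-estimator computed by randomized circuits of size $\operatorname{poly}(n,N)$ reads $n\ge N^{1/(2\delta)-o(1)}$ bits.*

Taking $\delta=\theta/M$ gives a counterpart of the low-entropy regime of [Sko].

**Corollary 1 (Bounded Entropy).** *Fix $0<\theta<M$. On outputs with $h_P(x)\le M$, additive error $\theta+o(1)$ is achieved from $\lceil N^{M/\theta}\rceil$ bits with polylogarithmic memory, and from $\lceil N^{M/(2\theta)+5/2}\rceil$ bits in polynomial time. The failure probability is at most $1/N$.*

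*Remark 1 (The memory threshold is $N^2$).* For every $\sigma<2$, the exponent in Theorem 1(b) grows like $1/\delta$ as $\delta\to0$. With memory $N^{2+o(1)}$ and unlimited time, $N^{2+o(1)}$ bits suffice for every $\delta$. We recall this classical fact in Section 2.

| estimators | sufficient | necessary |
|---|---|---|
| unrestricted (classical) | $N^{2+o(1)}$ | not studied here |
| memory $N^{o(1)}$ | $N^{1/\delta}$ | $N^{1/\delta-o(1)}$ |
| memory $N^\sigma$, $\sigma<2$ | $N^{1/\delta}$ | $N^{(1-\sqrt{\sigma/2})^2/\delta-\sigma-o(1)}$ |
| polynomial time | $N^{1/(2\delta)+5/2}$ | $N^{1/(2\delta)-o(1)}$, under Assumption 1 |

*Table 1: Source bits needed for relative error $\delta$. The last upper bound beats $N^{1/\delta}$ when $\delta<1/5$.*

### 1.4 Related works

**Prediction of hidden Markov sources.** The closest results concern prediction. Sharan, Kakade, Liang and Valiant [SKLV18] show that windows of length $\log N/\delta$ suffice for average divergence $\delta$. For binary sources, learning such windows takes $N^{O(1/\delta)}$ samples. They prove a conditional lower bound of the corresponding form for large alphabets, with an unspecified constant in the exponent. Their binary lower bound uses dense noisy parity and loses a superconstant factor there.

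For binary sources, Han, Jiang and Wu [HJW24] obtain polynomial-time prediction risk $O(\log N/\log n)$ and a conditional lower bound of order $\log N/(\log n\log\log n)$. Embedding parities in finite-state sources goes back to [KMR+94, MR05]. For entropy estimation, Theorem 2 identifies the leading constant in the exponent, and Theorem 1 needs no hardness assumption.

**Lempel–Ziv estimators.** Theorem 1(a) is essentially classical. It combines the parsing of [ZL77] with Ziv's inequality for finite-state sources (see [PWZ92]) and random sampling. Related estimators appear in [Mau92, KASW98, RRRS13]. Our contribution there is the matching lower bound. Step 2 of Algorithm 1 is the parsing of [ZL78] with repetitions allowed.

**Low-rank methods.** The factorization constraint in Step 4 is the max-norm relaxation of rank [SRJ04]. Its approximation by random projection is standard [LS09]. Square-root savings from low rank are known for independent observations [BM16, HKKV18].

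**Memory lower bounds for XOR.** Bounds of the type in Lemma 8 appear in [GKR20, DTZ20]. We need the exact exponent, so we include a proof. It combines an information-growth argument like that of [DGKR19] with hypercontractivity.

**Observed state.** When the state can be read from the output, entropy rate estimation is studied in [HJL+18] and, for random number generators, in [Sko26].

### 1.5 Applications

Algorithm 1 gives a random number generator whose security rests only on the $N$-state model and an independent hashing seed. It also gives an efficient compressor that competes with all $N$-state sources on every string.

### 1.6 Organization

Section 2 contains definitions and standard facts. Section 3 proves both theorems. The applications are in Section 4, and Section 5 lists what remains open.

## 2 Preliminaries

Logarithms are binary, and $[q]=\{1,\dots,q\}$.

**Definition 1 (Source).** An *$N$-state source* has at most $N$ states and an arbitrary initial distribution. From state $u$ it draws an output bit and a next state, from a joint distribution that depends only on $u$.

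We write $P(x)$ for the probability that the output begins with $x$, and $P_u(x)$ for this probability when the source starts in $u$. Adding unreachable states if needed, we assume there are exactly $N$ states and put
$$\nu(w)=\frac1N\sum_uP_u(w).$$
This is a probability distribution on the words of each fixed length.

**Definition 2 (Estimator).** A *$(\delta,\epsilon)$-estimator* is a family of algorithms indexed by $N$, reading $n=n(N)$ bits, with the following property. There is a sequence $\gamma_N\to0$ such that, for all large $N$ and every $N$-state source $P$,
$$\Pr\left[(1-\delta)h_P(X)-\gamma_N\le\widehat H\le h_P(X)\right]\ge1-\epsilon .$$

An algorithm has *memory $s$* if it reads its input once, in order, and has at most $2^s$ possible configurations between input items. In the lower bounds, its updates and output may depend arbitrarily on the position and on unlimited public coins. Coins are independent of the source.

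**Definition 3 (XOR Problem).** In $\mathrm{XOR}(m,q,\eta)$ the secret consists of independent uniform functions $f_1,\dots,f_m:[q]\to\{0,1\}$. A sample is a uniform $a\in[q]^m$ together with a label. In the *planted* case the label is $\bigoplus_if_i(a_i)$, flipped with probability $\eta$. In the *null* case it is a fair bit. Samples are independent given the secret. The *advantage* of a distinguisher is the absolute difference of its acceptance probabilities in the two cases.

**Assumption 1 (Noisy XOR).** For all fixed $m\ge3$, $0<\eta<1/2$ and $\gamma>0$, circuits of size $\operatorname{poly}(q)$ have advantage $o(1)$ on $\mathrm{XOR}(m,q,\eta)$ with $q^{m/2-\gamma}$ samples.

This is the partite form of the usual sparse noisy parity conjecture; see [Ale03, FPV15, KMOW17] for background and evidence. The usual form on $mq$ variables implies it, by keeping the constant fraction of equations that have one variable in each part. We use it only for lower bounds against polynomial time.

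The next two lemmas are standard.

**Lemma 1.** *If $v_1,\dots,v_r$ occupy disjoint intervals of $x$, then $P(x)\le\prod_i\big(N\nu(v_i)\big)$.*

*Proof.* Expand $P(x)$ by the chain rule. Given the preceding output, the probability of $v_i$ is an average of the numbers $P_u(v_i)$, each at most $N\nu(v_i)$. The remaining factors are at most 1. ∎

**Lemma 2.** *Let $\ell(x)$ be the lengths of a prefix code on $\{0,1\}^n$. For every distribution $P$, with probability at least $1-\epsilon$,*
$$\log(1/P(X))\le\ell(X)+\log(1/\epsilon).$$

*Proof.* The exceptional strings satisfy $P(x)<\epsilon2^{-\ell(x)}$. Sum this using Kraft's inequality. ∎

We can now justify Remark 1. Group the length-$n$ runs of a source (states and bits) by their initial state and their $2N^2$ transition counts. Runs in one class are equally likely under every source, so
$$\sum_x\sup_PP(x)\le N(n+1)^{2N^2}.$$
Hence some prefix code has lengths $n\inf_Ph_P(x)+O(N^2\log n)$. For $n=\lceil N^2\log^2N\rceil$, Lemma 2 shows that $\inf_Ph_P(x)$ is a $(0,1/N)$-estimator.

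Besides the inequalities of Hoeffding and Pinsker, we use three published results.

- **Random projection [JL84].** Given $r\ge2$ vectors of squared length at most $\mu$ and $0<\theta<1$, a random linear map to dimension $O(\theta^{-2}\log r)$ preserves all their inner products and squared lengths within $\theta\mu$, with probability at least $1/2$.
- **Hypercontractivity [OD14, Ch. 9].** A polynomial $G$ of degree $m$ in independent uniform signs satisfies $\|G\|_p\le(p-1)^{m/2}\|G\|_2$ for $p\ge2$.
- **Leftover hashing [HILL99].** If all probabilities of $X$ are at most $2^{-\kappa}$, then an $\ell$-bit universal hash of $X$ is within statistical distance $\frac12 2^{(\ell-\kappa)/2}$ of uniform, jointly with the seed.

## 3 Main Result

We state six lemmas, deduce the theorems, and then prove the lemmas. Put
$$\rho=\frac{n\log\lambda}{\lambda},\qquad\text{so that}\qquad \rho/n=o(\lambda^{-1/2}).$$
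All statements are for large $N$, and the implied constants do not depend on $x$ or $P$.

The first three lemmas concern Algorithm 1 with $n=\lceil N^{1/(2\delta)+5/2}\rceil$.

**Lemma 3 (Every Source Gives a Feasible Point).** *For every string $x$ and every $N$-state source $P$,*
$$V\le\log(1/P(x))+T\log N+10n/\lambda .$$

**Lemma 4 (Every Feasible Point Gives a Code).** *The number $\widetilde V$ is computable in deterministic polynomial time. There is a prefix code on $\{0,1\}^n$ with lengths at most $V+O(\rho)$. Encoding takes expected polynomial time and decoding takes polynomial time.*

**Lemma 5 (The Correction is Small).** *For every $x$, we have $T\log N\le\delta V+O(\rho)$.*

The next lemma is the Lempel–Ziv argument in a form suited to streaming.

**Lemma 6 (Counting Phrases in Small Memory).** *Let $n=\lceil N^{1/\delta}\rceil$. There is a function $Z$ on $\{0,1\}^n$ such that:*

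(i) *$\log(1/P(x))\ge Z(x)\log(n/N)-O(\rho)$ for every $x$ and every $N$-state source $P$;*

(ii) *some prefix code has lengths at most $Z(x)\log n+O(\rho)$;*

(iii) *with polylogarithmic memory and coins, $Z(x)$ can be estimated within $O(n/\lambda^2)$, except with probability $1/(2N)$.*

The last two lemmas give the lower bounds.

**Lemma 7 (Estimators Solve XOR).** *Fix $\delta<\delta'<1$ and an integer $m\ge1$. There is $\eta_0\in(0,1/2)$ such that the following holds for $\eta\in\{0,\eta_0\}$. A $(\delta,1/4)$-estimator reading $n$ bits yields a distinguisher for $\mathrm{XOR}(m,q,\eta)$ with*
$$q=N^{2/(1+2m\delta')+o(1)},$$
*which uses at most $n$ samples and has advantage $\Omega(1/\log N)$. The memory is unchanged, and the circuit size grows by at most $\operatorname{poly}(n,N)$.*

**Lemma 8 (XOR in Small Memory).** *With memory $s\ge1$ and $n$ samples, the advantage on $\mathrm{XOR}(m,q,0)$ is at most $\sqrt{n(2s/q)^m}$.*

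*Proof of Theorem 1.* (a) Take the estimate $\widehat Z$ from Lemma 6(iii) and return
$$\widehat H=\frac{\widehat Z\log(n/N)}n-\lambda^{-1/2}.$$
When $\widehat Z$ is accurate, (i) gives $\widehat H\le h_P(X)$. By (ii) and Lemma 2, we have $h_P(X)\le Z\log n/n+o(1)$ except with probability $1/(2N)$. Since $\log(n/N)\ge(1-\delta)\log n$, the claim follows.

(b) Lemmas 7 and 8 give $n\ge\Omega(\log^{-2}N)\,(q/(2N^\sigma))^m$. Letting $\delta'$ decrease to $\delta$, we obtain for every $m\ge1$
$$\liminf_{N\to\infty}\frac{\log n}{\log N}\ge\frac{2m}{1+2m\delta}-m\sigma .$$
Put $\tau=\sqrt{\sigma/2}$ and $m=\lceil(1/\tau-1)/(2\delta)\rceil$. The first term is at least $(1-\tau)/\delta$, and $m\sigma\le(\tau-\tau^2)/\delta+\sigma$. The difference is at least $(1-\tau)^2/\delta-\sigma$. For memory $N^{o(1)}$, let $\sigma\to0$. ∎

*Proof of Theorem 2.* (a) Lemma 3 gives $\widehat H\le h_P(x)$ for all $x$ and $P$. Lemma 5 gives $\widehat H\ge(1-\delta)V/n-o(1)$. By Lemmas 4 and 2, we have $V/n\ge h_P(X)-o(1)$ except with probability $1/N$.

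(b) Suppose that $n\le N^\alpha$ for infinitely many $N$, where $\alpha<1/(2\delta)$. Choose $\delta'>\delta$ and $m\ge3$ with $m/(1+2m\delta')>\alpha$. For these $N$, the value $q$ of Lemma 7 eventually satisfies $n\lceil\log^3N\rceil\le q^{m/2-\gamma}$ for a fixed $\gamma>0$. The distinguisher for $\mathrm{XOR}(m,q,\eta_0)$ has size $\operatorname{poly}(q)$.

To amplify its advantage, take $\lceil\log^3N\rceil$ batches of samples. For each batch, draw fresh uniform functions $f_i'$ and add $\bigoplus_if_i'(a_i)$ to the labels. Planted batches now have independent uniform secrets, and null batches remain null. Run the distinguisher on each batch. Compare its acceptance frequency with the midpoint of its two acceptance probabilities. By Hoeffding's inequality this has advantage $1-o(1)$, contradicting Assumption 1. ∎

### 3.1 Proofs for the Upper Bounds

We first show that the parsing in Algorithm 1 satisfies
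$$z/k\le d\le2z/k+2,\qquad z=O(n/\lambda),\qquad z\log(n/z)=O(\rho).\tag{1}$$

Each word is used at most $k$ times, so $d\ge z/k$. Deleting the last bit of a word in $\mathcal D$ leaves either the empty word or a word used $k$ times. This gives $d\le2(z/k+1)$. It also shows that $\mathcal D$ and the empty word form a binary tree. The leftover $w'$ is a node of this tree.

Since $n\ge N^3$, we have $k=N^2\lambda^{20}\le n^{2/3+o(1)}$. At most $k2^{\lambda/4+1}=o(n/\lambda)$ phrases have length at most $\lambda/4$, and at most $4n/\lambda$ are longer. So $z=O(n/\lambda)$. The last bound in (1) follows because $z\log(n/z)$ increases for $z\le n/3$.

*Proof of Lemma 3.* Call $w\in\mathcal D$ *good* if $|w|\le\lambda^2$ and $\nu(w)\le\lambda^4/d$. Let $\nu(v,u)$ be the probability of emitting $v$ and ending in state $u$, from a uniform initial state. For good words define vectors indexed by states:
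$$a_v(u)=d\sqrt N\,\nu(v,u),\qquad b_w(u)=\frac d{\sqrt N}\,P_u(w).$$
For the other words use zero vectors.

For good words the $\ell_1$ norms are $d\sqrt N\nu(v)$ and $d\sqrt N\nu(w)$. So all squared Euclidean norms are at most $N\lambda^8=\mu$. By the Markov property,
$$W(v,w)=\langle a_v,b_w\rangle=d^2\nu(vw)\qquad\text{for good }v,w.$$
For each of the $\lambda^4$ possible pairs of lengths, these entries sum to at most $d^2$. Hence $W\in\mathcal C$.

Next we count the phrases that are not good. At most $n/\lambda^2$ phrases are longer than $\lambda^2$. The nonempty words of length at most $\lambda^2$ have total $\nu$-mass $\lambda^2$, so at most $d/\lambda^2$ of them have $\nu(w)>\lambda^4/d$. By (1), these account for at most $kd/\lambda^2\le4n/\lambda^2$ phrases.

Thus at most $5n/\lambda^2$ pairs contain a phrase that is not good. Each contributes $2\log d\le2\lambda$ to the objective. By Lemma 1, the other pairs contribute at most
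$$\sum_{t\text{ with both phrases good}}\log\frac1{\nu(w_{2t-1}w_{2t})}\le\log\frac1{P(x)}+T\log N.\qquad∎$$

*Proof of Lemma 4.* Use as the variable the $2d\times2d$ Gram matrix of all the vectors $a_v,b_w$. It ranges over positive semidefinite matrices subject to linear inequalities. This region has polynomial diameter. It contains the Frobenius ball of radius $1/2$ around the matrix with diagonal entries $1$ and all other entries $1/2$. The objective is convex and $O(n)$-Lipschitz on the region. So the ellipsoid method [GLS88] finds, in polynomial time, a feasible $W$ of value at most $V+1$, and with it $\widetilde V$.

Apply random projection with $\theta=1/(2\mu)$ to the vectors of this $W$. The new dimension is $O(\mu^2\lambda)$. Round the coordinates to multiples of $n^{-2}$. When the projection succeeds, the resulting inner products $W'$ satisfy $|W'-W|\le1$ entrywise. The encoder checks this and repeats if necessary. By (1), the rounded vectors take
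$$O(d\mu^2\lambda^2)=O(dk/\lambda^2)=O(n/\lambda^2)$$
bits.

Let $Q$ be the distribution on $\mathcal D^2$ proportional to $2+W'$. Since $1+W\le2+W'\le3+W$,
$$Q(v,w)\ge\frac{1+W(v,w)}{(\lambda^4+3)d^2}.$$
The codeword consists of four parts:

1. the number $z$ and the tree $\mathcal D$, in $O(\lambda+d)$ bits;
2. the rounded vectors;
3. the $T$ pairs, each in the Shannon code for $Q$;
4. the unpaired phrase, if any, and $w'$, in $O(\lambda)$ bits.

The decoder knows where each part ends, so the code is prefix-free. Its length is at most $V+O(T\log\lambda)+O(n/\lambda^2)$, which is $V+O(\rho)$ by (1). ∎

*Proof of Lemma 5.* Every $W\in\mathcal C$ has entries at most $\mu$. Since $d\ge z/k$,
$$V\ge T\big(2\log(n/k)-\log(1+\mu)\big)-2T\log(n/z).$$
Here $\log k=2\log N+O(\log\lambda)$ and $\log(1+\mu)=\log N+O(\log\lambda)$. So (1) gives
$$V\ge T(2\log n-5\log N)-O(\rho).$$
By the choice of $n$, we have $2\log n-5\log N\ge(\log N)/\delta$. ∎

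*Proof of Lemma 6.* Cut $x$ into chunks of length $L=\lambda^2$, the last possibly shorter. Parse each chunk from left to right. The phrase at position $i$ is the shortest word $x_i\cdots x_j$ inside the chunk that has no occurrence in $x$ starting after $i$. If there is no such word, the rest of the chunk is a *leftover*. Let $Z$ be the total number of phrases, excluding leftovers.

Each phrase is the last occurrence of its word, so the phrases are distinct. As in (1), this gives $Z=O(n/\lambda)$ and $Z\log(n/Z)=O(\rho)$.

(i) The $\nu$-masses of the phrases sum to at most $L$. Lemma 1 and the inequality of arithmetic and geometric means give $P(x)\le(NL/Z)^Z$. Therefore
$$\log(1/P(x))\ge Z\log(n/N)-Z\log(nL/Z)=Z\log(n/N)-O(\rho).$$

(ii) Removing the last bit from a phrase or leftover gives a word that is empty or has a later occurrence. List these pieces from right to left. For each, record its length, its last bit, and the position of that later occurrence. The decoder recovers $x$ from right to left, since every copied bit comes from a later position. It stops after $n$ bits. The code length is at most
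$$(Z+\lceil n/L\rceil)(\log n+\log L+3)=Z\log n+O(\rho).$$

(iii) Add empty chunks so that their number $C=O(n/L)$ is a power of two. Choose $\lambda^6$ chunks independently and uniformly in advance. Store each chosen chunk as it arrives, and keep a window of the last $L$ input bits. For every interval of a stored chunk, keep a flag recording whether its word has occurred at a later position. At the end, the flags determine the parsing of the chosen chunks.

This uses $O(\lambda^{10})$ bits of memory and $O(\lambda^7)$ coins. Each chunk has at most $L$ phrases. By Hoeffding's inequality, the sampled mean is within $1$ of $Z/C$ except with probability $2\exp(-2\lambda^2)\le1/(2N)$. Multiply it by $C$. ∎

### 3.2 Proofs for the Lower Bounds

*Proof of Lemma 7.* On uniform bits $h_P=1$, so
$$\Pr[\widehat H\ge1-\delta-\gamma_N]\ge3/4.\tag{2}$$
This forces $n>N$. Otherwise every fixed $n$-bit string would be the deterministic output of an $N$-state source. Each would give $\widehat H\le0$ with probability at least $3/4$, and averaging over strings would contradict (2).

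**The source.** Fix an integer $K>2m$ and a dyadic $\eta_0\in(0,1/2)$ such that
$$\delta'':=\delta'(1-2m/K)-H_{\rm bin}(\eta_0)>\delta,$$
where $H_{\rm bin}$ is the binary entropy function. Let $b$ be the largest integer such that, with $c=\lceil\delta'b\rceil$,
$$Kb\,2^{b+2mc}\le N.$$
Then $q=2^{2b}$ equals $N^{2/(1+2m\delta')+o(1)}$.

For $2m<j\le K$ and $i\in[m]$, choose independent uniform tables $F_{j,i}:\{0,1\}^{2b}\to\{0,1\}^c$. Given the tables, the source emits independent *frames* of $K$ symbols $y_1,\dots,y_K\in\{0,1\}^b$. The first $2m$ symbols are uniform. For $j>2m$, the first $b-c$ bits of $y_j$ are uniform, and its last $c$ bits are the *check bits*
$$\bigoplus_{i=1}^mF_{j,i}(y_{j-2i},y_{j-2i+1}),\tag{3}$$
each flipped independently with probability $\eta$. The arguments in (3) are whole symbols as emitted, including their own check bits.

**Number of states.** The state holds the position in the frame, the current symbol, and the partial sums (3) for the next $2m-1$ symbols.

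In the step that emits the first bit of $y_t$, the source draws all of $y_t$, using its completed sum if $t>2m$. During this one transition both $y_{t-1}$ and $y_t$ are available. For every $i$ with $2m<t+2i-1\le K$, the source adds $F_{t+2i-1,i}(y_{t-1},y_t)$ to the sum for symbol $t+2i-1$. It then replaces $y_{t-1}$ by $y_t$ and emits the remaining bits of $y_t$ in the next $b-1$ steps.

The tables belong to the transition rule and occupy no state. So for every choice of tables there are at most $Kb\,2^{b+2mc}\le N$ states.

**Entropy.** A frame has $g=(K-2m)c=O(\log N)$ check bits. They form at least a fraction $\delta'(1-2m/K)$ of the frame. Given the tables, the output determines the fair bits and the flips, and conversely. By the law of large numbers, the flips contribute at most $H_{\rm bin}(\eta_0)+o(1)$ to $h_P(X)$, with probability $1-o(1)$. Since $n>N$, an incomplete last frame is negligible.

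Hence $h_P(X)\le1-\delta''+o(1)$ with probability $1-o(1)$, for every choice of tables. Compare $\widehat H$ with $1-(\delta+\delta'')/2$. By (2), this distinguishes the source with random tables from uniform bits, with advantage at least $1/2-o(1)$.

**Hybrids.** Number the check bits of a frame in order of appearance. In hybrid $l$, the first $l$ check bits of every frame are fair coins. The others are computed by (3), with noise, from the symbols actually emitted. Hybrid $0$ is our source and hybrid $g$ is uniform. So some consecutive hybrids $l-1$ and $l$ are distinguished with advantage at least $1/(3g)$.

Let check bit $l$ lie in symbol $j$. In both hybrids, all earlier bits of the frame are independent and fair. The $m$ arguments in (3) are disjoint pairs of earlier symbols, so they are independent and uniform in a set of size $q$. Let $f_i$ be the output coordinate of $F_{j,i}$ that belongs to this check bit. These functions are used for no other check bit of the frame.

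The arguments and check bit $l$ therefore form a planted XOR sample in hybrid $l-1$ and a null sample in hybrid $l$. By averaging, fix all other table entries without decreasing the advantage.

The distinguisher turns each XOR sample into one frame. It writes the sample into the positions just described and draws the other earlier bits uniformly. It completes the frame using the fixed tables and fresh coins, and feeds it to the estimator, stopping after $n$ bits in total. Between samples it keeps only the estimator's memory. The fixed tables have size $\operatorname{poly}(N)$. ∎

*Proof of Lemma 8.* Fix the coins without decreasing the advantage. Let $D_t$ be the relative entropy, in nats, of the planted law of the memory after $t$ samples with respect to its null law.

Put $\chi_a=(-1)^{f_1(a_1)+\dots+f_m(a_m)}$. These $q^m$ functions of the secret are orthonormal polynomials of degree $m$ in independent signs. Let $M$ be a configuration at time $t$ with planted probability $\pi_M>0$, and define
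$$\beta_M(a)=\mathbb E[\chi_a\mid M],\qquad B_M=\sum_a\beta_M(a)^2.$$
Given $M$, the next planted sample has $\chi^2$-divergence $B_M/q^m$ from uniform. In the null case the next sample is uniform and independent of the memory. Relative entropy is at most $\chi^2$-divergence, so the chain rule and data processing give
$$D_{t+1}\le D_t+q^{-m}\sum_M\pi_MB_M .$$

Let $G=\sum_a\beta_M(a)\chi_a$, so that $\|G\|_2^2=B_M$. With $p=2s$, hypercontractivity gives
$$B_M=\mathbb E[G\mid M]\le\mathbb E\big[|G|^p\mid M\big]^{1/p}\le\pi_M^{-1/p}\|G\|_p\le\pi_M^{-1/p}p^{m/2}\sqrt{B_M}.$$
Hence $B_M\le(2s)^m\pi_M^{-1/s}$. There are at most $2^s$ configurations, so Jensen's inequality gives $\sum_M\pi_M\pi_M^{-1/s}\le(2^s)^{1/s}=2$.

It follows that $D_n\le2n(2s/q)^m$. By Pinsker's inequality the advantage is at most $\sqrt{D_n/2}$. ∎

*Remark 2.* The frames in Lemma 7 are independent given the tables, so both lower bounds also hold for estimating the Shannon entropy rate. For $\eta=0$ each frame is uniform on its support. So Theorem 1(b) also holds for the collision entropy rate and the min-entropy rate.

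## 4 Applications

### 4.1 Testable Generators with Hidden State

Fix a threshold $r>0$ and take $n$ as in Theorem 2(a). The generator runs Algorithm 1 on $n$ raw bits and raises an alarm if $\widehat H<r$. Otherwise it outputs a universal hash of the same bits, of length $\lfloor rn-2\log(1/\epsilon)\rfloor$, using an independent seed.

**Corollary 2.** *For large $N$ and every $N$-state source, the triple (alarm flag, seed, output) is within statistical distance $\epsilon$ of the triple in which the output, when present, is replaced by independent uniform bits. Moreover, fix $H>r/(1-\delta)$. If $h_P(X)\ge H$ except with probability $\epsilon'$, then the alarm probability is at most $\epsilon'+1/N$ for large $N$.*

*Proof.* Let $p$ be the probability of no alarm, and assume $p>0$. By Theorem 2(a), every accepted string has $P(x)\le2^{-rn}$. Conditioned on acceptance, all probabilities are at most $2^{-rn}/p$. Leftover hashing gives conditional distance at most $\epsilon/(2\sqrt p)$, and multiplying by $p$ proves the first claim. The second follows from Definition 2. ∎

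### 4.2 Compression with Half the Redundancy

Say that a prefix code has *relative redundancy $\delta$* if, uniformly over all strings $x$ and all $N$-state sources $P$,
$$(1-\delta)\,\ell(x)\le\log(1/P(x))+o(n).$$
For $n=\lceil N^\alpha\rceil$, the Lempel–Ziv argument of Lemma 6 gives $\delta=1/\alpha$.

**Corollary 3.** *Fix $\alpha>3$ and let $n=\lceil N^\alpha\rceil$. Relative redundancy $1/(2\alpha-5)$ is achieved with expected polynomial-time encoding and polynomial-time decoding. Under Assumption 1, no such code achieves a fixed relative redundancy below $1/(2\alpha)$.*

*Proof.* For $\delta=1/(2\alpha-5)$, Lemmas 3 and 5 give $(1-\delta)V\le\log(1/P(x))+o(n)$. Now use the code of Lemma 4.

Conversely, take a code with relative redundancy $\delta>0$. By Lemma 2, the quantity $(1-\delta)\ell(x)/n-o(1)$ is a $(\delta,1/N)$-estimator. Stopping the encoder after ten times its expected running time keeps the failure probability below $1/4$. Theorem 2(b) then gives $\alpha\ge1/(2\delta)$. ∎

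## 5 Conclusion

A bound on the number of states can replace the stateless assumption. The sample exponent is exactly $1/\delta$ for memory $N^{o(1)}$. For polynomial time it is at most $1/(2\delta)+5/2$, and at least $1/(2\delta)$ under the noisy XOR assumption.

We have not closed the additive gap of $5/2$, nor determined the exact exponent for memory $N^\sigma$ with $0<\sigma<2$. The results are asymptotic, and the logarithmic factors in both algorithms are too large for direct use in hardware.
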